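# Counting Gray Levels in $L_1/L_2$-Based Poissonian Image Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many gray levels an image restored by the $L_1/L_2$ gradient model with Poisson data fidelity can contain. Consider a large grid of $N$ pixels, a periodic Gaussian blur of fixed width $\sigma$ relative to the field of view, an expected photon count $\Lambda\ge N$, and a box $[0,t]$ containing the true image. We prove that, with high probability and simultaneously for all regularization parameters, every local minimizer has at most $10\sigma^{-2}\ln\Lambda+2$ gray levels. If $\ln\Lambda/\ln N\to\infty$, the bound improves to $(1+o(1))\ln\Lambda/(4\pi\sigma^2)$. For $\ln\Lambda\le\sqrt N$, suitable images attain the order of the first bound and the constant of the second. Both bounds follow from a comparison between the number of constant regions and the number of large singular values of the blur. At high photon counts, this comparison also holds for every flux-preserving operator with entries at least $N^{-2}$.

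**Keywords** $L_1/L_2$ minimization · Poisson noise · Local minimizers · Piecewise constant images · Small-ball probability

**Mathematics Subject Classification** 49N45 · 60E15 · 90C26 · 94A08

## 1 Introduction

Images in microscopy and astronomy are formed by counting photons that have passed through a blurring optical system. Restoring them requires a regularizer, and the choice of regularizer determines which images can be returned. Total variation (TV) [1], for example, favors images made of constant regions.

The ratio of the $L_1$ and $L_2$ norms is a scale-invariant measure of sparsity [2, 3], and it has been applied to the image gradient in [3, 4]. Chowdhury, Wang, and Lou [5] combined it with the Poisson likelihood and a box constraint. In their Gaussian deblurring experiments, they tuned the parameters for the best peak signal-to-noise ratio (PSNR). On one test image, they observed that their model alone produced a piecewise constant result. Since every digital image is constant on each pixel, this observation is really about the number of pieces. How many pieces can the model produce, and can tuning increase that number?

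Several lines of work bear on this question. Representer theorems [6, 7] bound the complexity of some solution of a convex model by the number of measurements. For local minimizers of $L_1/L_2$ least squares on signals, Tao et al. [8] use the linear independence of the active columns, which bounds the support by the rank. These counts say nothing about an invertible blur. Second-order conditions yield bounds on the size of nonzero jumps or entries in nonconvex models [8–10], but those bounds depend on the regularization parameter. For the convex fused lasso with Gaussian noise and a fixed parameter, the expected number of regions equals the degrees of freedom [11].

The closest results concern unpenalized maximum likelihood for Gaussian mixtures. Polyanskiy and Wu [12] showed that in one dimension, under subgaussian mixing, the estimator has logarithmically many atoms with high probability. Han et al. [13] extended this self-regularization to all dimensions. Jiang [14] obtained polylogarithmic sparsity for a randomly reweighted likelihood from the low effective dimension of the fitted values. These works study global solutions of convex problems with continuously distributed observations. In our problem the objective is nonconvex, the regions have arbitrary shapes, the data are integers, and the parameter may depend on the data.

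In this paper, we bound the number of unsaturated constant regions of every local minimizer, uniformly in the regularization parameter. The main observation is that the slope and the negative curvature of $L_1/L_2$ are governed by the same factor. The parameter can therefore be eliminated between the first- and second-order conditions. What remains is a near-orthogonality relation that Poisson noise is unlikely to satisfy.

For a periodic Gaussian blur of fixed relative width, on a large grid with at least one photon per pixel on average, the resulting bound is logarithmic in the photon count $\Lambda$. We show that this order is attained when $\ln\Lambda\le\sqrt N$, and we find the sharp constant when $\Lambda$ also grows faster than every power of $N$. When $\ln\Lambda=o(\sqrt N)$, it follows that no tuning restores a fixed smooth nonconstant image with relative error below $c/\ln\Lambda$.

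Section 2 fixes the notation and recalls two tools. Section 3 derives the parameter-free optimality condition, and Sect. 4 proves the general bound. In Sect. 5, we apply it to deblurring and establish sharpness. Conclusions are given in Sect. 6.

## 2 Preliminaries

Images are vectors indexed by the periodic grid $(\mathbb Z/n\mathbb Z)^2$, with $n\ge10$ and $N=n^2$. Products, quotients, and functions of vectors act entrywise. The operator $D$ is the periodic forward-difference gradient, whose $2N$ rows correspond to the edges of the grid. We write $\|w\|_N=\|w\|_2/n$ and
$$\hat w(\xi)=N^{-1}\sum_jw_je^{-2\pi i\xi\cdot j/n},\qquad \xi\in\mathbb Z^2\cap(-n/2,n/2]^2 .$$
The eigenvalue of $D^TD$ at $\xi$ lies between $16|\xi|^2/N$ and $\min\{8,4\pi^2|\xi|^2/N\}$.

Given counts $f$ and an $N\times N$ matrix $A$, the model of [5] is
$$\min_{u\in[0,t]^N}R(u)+\beta\,\ell(Au),\qquad R(u)=\frac{\|Du\|_1}{\|Du\|_2},\quad \ell(y)=\langle \mathbf 1,y\rangle-\langle f,\ln y\rangle. \tag{1}$$
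The lower bound is zero, as in the experiments of [5], and we allow $t=\infty$. We set $R=0$ on constant images.

A *zone* of $u$ is a connected component of the graph formed by all pixels and the edges on which $Du=0$. A zone is *free* if its value lies in $(0,t)$. We denote the number of free zones by $Z(u)$. Thus $u$ takes at most $Z(u)+2$ distinct values, which we call gray levels.

For a matrix $X$, let $s_1(X)\ge s_2(X)\ge\cdots$ be its singular values and $X_S$ the submatrix of columns indexed by $S$. Define
$$d(s)=\#\{k:s_k(A)>s\}.$$

The *Gaussian blur* $A_\sigma$ has entries proportional to $g((i-j)/n)$, where $g(x)=\sum_{l\in\mathbb Z^2}e^{-|x-l|^2/(2\sigma^2)}$, and its columns sum to one. The width $\sigma>0$ is fixed throughout. Put $\alpha=2\pi^2\sigma^2$. By Poisson summation, the eigenvalue of $A_\sigma$ at $\xi$ is $a(\xi)=\sum_le^{-\alpha|\xi+nl|^2}/\sum_le^{-\alpha|nl|^2}$. Hence, for large $n$,
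$$\tfrac12e^{-\alpha|\xi|^2}\le a(\xi)\le5e^{-\alpha|\xi|^2},\qquad d(s)\le(1+o(1))\frac{\ln(1/s)}{2\pi\sigma^2}\quad(s\to0). \tag{2}$$
For nonzero $u\ge0$, we also have
$$(A_\sigma u)_j=N^{-1}\|u\|_1\,Y(j/n), \tag{3}$$
where $Y$ is a convex combination of translates of $g$, divided by the mean of $g$ over the grid. Consequently $Y$, $1/Y$, and their derivatives of any fixed order are bounded uniformly in $u$ and $n$.

The next two lemmas are standard. The first is the maximal-volume principle [15].

**Lemma 1** (column selection) *If $X$ has at most $N$ columns and $s_M(X)>0$, then some set $S$ of $M$ columns satisfies $s_M(X_S)\ge s_M(X)/N$.*

*Proof* Let $X'$ be the $M$-row matrix of coordinates of the columns along the top $M$ left singular vectors. Choose $S$ to maximize $|\det X'_S|$. By Cramer's rule, $X'=X'_SC$ with $|C_{ij}|\le1$. Hence $s_M(X)=s_M(X')\le Ns_M(X'_S)\le Ns_M(X_S)$. ∎

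**Lemma 2** (covering) *Let $\mathcal Y\subset\{Au:\|u\|_2\le2\Lambda\}$ lie in a Euclidean ball of radius $T$, and let $\varepsilon\ge8\Lambda s>0$. Then $\mathcal Y$ contains an $\varepsilon$-net with at most $(1+4T/\varepsilon)^{d(s)}$ points.*

*Proof* Take a maximal $\varepsilon$-separated subset and project it onto the top $d(s)$ left singular vectors. Each point moves by at most $2\Lambda s\le\varepsilon/4$. The projections are therefore $\varepsilon/2$-separated, and a comparison of volumes gives the bound. ∎

## 3 Optimality Conditions

In this section, $A$ has positive entries and unit column sums, and $u$ is a nonconstant local minimizer of (1). We set
$$y=Au,\qquad r=\mathbf 1-f/y,\qquad \lambda=\frac1{\beta\|Du\|_2},\qquad \omega=\|u\|_\infty\max_i\frac{f_i}{y_i^2}.$$
Part (c) below is the gradient counterpart of a Hessian computation in [8].

**Lemma 3** (flux, slope, and curvature)

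*(a) We have $\|u\|_1\le\|f\|_1$, with equality if $\|u\|_\infty<t$.*

*(b) Every feasible direction $v$ satisfies $\langle r,Av\rangle\ge-8\lambda\sqrt N\|v\|_2$.*

*(c) Suppose that $v$ is constant on each free zone, vanishes elsewhere, and satisfies $\langle Du,Dv\rangle=0$. Then $\lambda\|Dv\|_2^2\le\omega\|Av\|_2^2$.*

*Proof* Along the ray $\theta u$, the regularizer is constant and $\ell$ has derivative $\|u\|_1-\|f\|_1$ at $\theta=1$. Decreasing $\theta$ is always feasible, and increasing it is feasible if $\|u\|_\infty<t$. This proves (a).

Since $R\le\sqrt{2N}$, the directional derivative of $R$ is at most
$$\frac{\|Dv\|_1+R(u)\|Dv\|_2}{\|Du\|_2}\le\frac{8\sqrt N\|v\|_2}{\|Du\|_2},$$
which gives (b).

In (c), the image $u+\theta v$ is feasible for small $|\theta|$. The numerator of $R$ is affine in $\theta$, and the squared denominator is $\|Du\|_2^2+\theta^2\|Dv\|_2^2$. The second-order condition thus reads
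$$\beta\sum_i\frac{f_i}{y_i^2}(Av)_i^2\ge\frac{\|Du\|_1}{\|Du\|_2^3}\|Dv\|_2^2 .$$
The claim follows from $\|Du\|_2^2\le\|u\|_\infty\|Du\|_1$. ∎

We now eliminate $\lambda$, and with it $\beta$. At the same time, we replace zones by single pixels, so that we never have to enumerate their shapes.

**Lemma 4** (parameter elimination) *Let $M\ge1$ and $Z(u)\ge M+2$. Then $\lambda\le N\omega\,s_M(A)^2/16$. Moreover, there is a set $S$ of $M$ pixels such that $A_S$ has rank $M$ and*
$$|\langle r,w\rangle|\le\tfrac12N^{5/2}\omega\,s_M(A)\|w\|_2\qquad\text{for all }w\in\operatorname{range}(A_S). \tag{4}$$

*Proof* Let $F$ be the union of the free zones and put $s=s_M(A_F)\le s_M(A)$. The mean-zero vectors allowed in Lemma 3(c) form a space of dimension at least $M$. On this space $\|Dv\|_2^2\ge16\|v\|_2^2/N$. The min-max principle gives
$$0<\lambda\le N\omega s^2/16 .$$
Apply Lemma 1 to $A_F$ to obtain $S\subset F$. Every $w\in\operatorname{range}(A_S)$ equals $Av$ for some $v$ supported on $S$ with $\|v\|_2\le N\|w\|_2/s$. Both $v$ and $-v$ are feasible directions, so Lemma 3(b) yields $|\langle r,w\rangle|\le8\lambda N^{3/2}\|w\|_2/s$. Substituting the bound on $\lambda$ proves (4). ∎

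## 4 Counting Analysis

We bound $Z(u)$ under the following assumptions.

- (H1) The columns of $A$ sum to one, and its entries are at least $N^{-2}$.
- (H2) The counts $f_i$ are independent Poisson variables with mean vector $y^\dagger=Au^\dagger$, where $u^\dagger\ge0$ is deterministic and $\Lambda:=\|u^\dagger\|_1\ge N$.
- (H3) An integer $q\ge5$ is given. Either $\Lambda\ge N^{2q}$, or $A=A_\sigma$ and $n\ge n_0(\sigma,q)$, where $n_0$ is sufficiently large.

By (3), the Gaussian blur satisfies (H1) for large $n$. No regularity of the true image $u^\dagger$ is required. Assumption (H3) deals with the integrality of the data, which could make a linear relation among the counts hold with appreciable probability. Large counts rule this out. For the Gaussian blur, the next lemma rules it out at moderate counts as well.

**Lemma 5** (distance to the lattice) *Let $A=A_\sigma$, $n\ge n_0(\sigma,q)$, and $1\le|S|\le\ln^2n$. Let $y=Au$ for some nonzero $u\ge0$. Suppose that $\varphi=w/y$, where $w\in\operatorname{range}(A_S)$, has mean zero and satisfies $\|\varphi\|_2\le n^{2q+1}$. Then*
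$$\operatorname{dist}(\varphi,\mathbb Z^N)\ge\min\{\|\varphi\|_2,\sqrt n\}.$$

*Proof* Put $M=|S|$, $k=2q+1$, $\tau=\|\varphi\|_N\le n^{2q}$, and $H=n^{1/4}$. Constants $C$ depend only on $\sigma$ and $q$.

We first show that $\varphi$ is smooth, using a Turán-type bound for exponential sums. Write $w=Av$ with $v$ supported on $S$. In the variable $\xi_1$, the function $\hat v$ satisfies the linear recurrence with characteristic polynomial $\prod_{j\in S}(z-e^{-2\pi ij_1/n})$, and similarly in $\xi_2$. The first and last coefficients have modulus one, and the moduli of all coefficients sum to at most $2^M$. Running the recurrences outward from $[0,M)^2$ and using (2), we get
$$|\hat v(\xi)|\le4^{M|\xi|}\max_{\xi'\in[0,M)^2}|\hat v(\xi')|\le2\cdot4^{M|\xi|}e^{2\alpha M^2}\|w\|_N .$$
Thus $|\hat w(\xi)|\le10e^{-\alpha|\xi|^2/2}\|w\|_N$ for $|\xi|\ge CM$, while $|\hat w(\xi)|\le\|w\|_N$ for all $\xi$. It follows that
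$$\sum_\xi(1+|\xi|)^k|\hat w(\xi)|\le CM^{k+2}\|w\|_N.$$
By (3) and the Leibniz rule, $\varphi$ consists of the values at the points $j/n$ of a periodic function with $C^k$ norm at most $CM^{k+2}\tau\le H\tau$.

If $2H\tau\le1$, then $0$ is a nearest lattice point and we are done. Otherwise, let $h_0=\lfloor n(2H\tau)^{-1/k}\rfloor$, which lies in $[1,n]$. Let $\Delta_h$ be the difference with step $h\in\{1,\dots,h_0\}$ in either coordinate direction. Then $|\Delta_h^k\varphi|\le H\tau(h/n)^k\le1/2$ entrywise. For an integer vector $z$, the entries of $\Delta_h^kz$ are integers, so $|\Delta_h^k\varphi|\le|\Delta_h^k(\varphi-z)|$. Therefore
$$\|\Delta_h^k\varphi\|_2\le2^k\operatorname{dist}(\varphi,\mathbb Z^N). \tag{5}$$

For $1/n\le|\theta|\le1/2$, we have
$$h_0^{-1}\sum_{h=1}^{h_0}4\sin^2(\pi h\theta)\ge(h_0/n)^2.$$
Indeed, if $h_0|\theta|\le1/2$, use $|\sin\pi h\theta|\ge2h|\theta|$. Otherwise, use $\sum_h\cos2\pi h\theta\le1/(4|\theta|)<h_0/2$.

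Now square (5), average over $h$, and add the two directions. Since $\hat\varphi(0)=0$, Parseval's identity and Jensen's inequality give
$$2\cdot4^k\operatorname{dist}(\varphi,\mathbb Z^N)^2\ge(h_0/n)^{2k}N\tau^2\ge\frac{N}{4^{k+1}H^2}.$$
As $N/H^2=n^{3/2}$, the squared distance is at least $n$ for large $n$. ∎

The next proof uses a conditioning argument in the manner of Odlyzko [16], together with the Fourier method that relates small-ball probabilities to distances from the integer lattice [17].

**Lemma 6** (small-ball estimate) *Assume (H1)–(H3), and let $\rho=N^{-q}\sqrt\Lambda$. Fix $y=Au$ with $u\ge0$ nonzero, and a set $S$ of $M\ge2$ linearly independent columns. If $\Lambda<N^{2q}$, assume also that $M\le\ln^2n$. Let $W$ be an $(M-1)$-dimensional space of mean-zero vectors of the form $w/y$ with $w\in\operatorname{range}(A_S)$. Then the orthogonal projection $\Pi_W$ satisfies*
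$$\mathbb P\big(\|\Pi_W(f-y)\|_2\le\rho\big)\le N^{(3-q)(M-1)}.$$

*Proof* Put $m=M-1$ and $y_*=\min_iy_i^\dagger\ge\Lambda/N^2$. The Poisson characteristic function satisfies
$$|\mathbb Ee^{2\pi i\langle\varphi,f\rangle}|=e^{-\sum_iy_i^\dagger(1-\cos2\pi\varphi_i)}\le e^{-8y_*\operatorname{dist}(\varphi,\mathbb Z^N)^2}. \tag{6}$$
By Fourier inversion, each $f_i$ takes any given value with probability at most $y_*^{-1/2}\le N/\sqrt\Lambda$.

Suppose first that $\Lambda\ge N^{2q}$, so that $\rho\ge1$. Let the rows of $U$ be an orthonormal basis of $W$. Lemma 1 gives a set $I$ of $m$ indices with $s_m(U_I)\ge1/N$. Condition on the counts outside $I$. Any two values of $f_I$ in the event are within $2N\rho$ of each other, so each coordinate has at most $3N\rho$ possible values. The probability is therefore at most $(3N^{2-q})^m$.

Now suppose that $\Lambda<N^{2q}$, so that $A=A_\sigma$. Let $\varphi$ be an independent Gaussian vector in $W$ with density $\rho^me^{-\pi\rho^2\|\varphi\|_2^2}$. The probability in question is at most
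$$e^\pi\,\mathbb Ee^{-\pi\|\Pi_W(f-y)\|_2^2/\rho^2}\le e^\pi\,\mathbb E_\varphi|\mathbb E_fe^{2\pi i\langle\varphi,f\rangle}| .$$
Gaussian integration and Markov's inequality give
$$\mathbb Ee^{-8y_*\|\varphi\|_2^2}\le(\rho/\sqrt{y_*})^m\le N^{(1-q)m},\qquad \mathbb P(\|\varphi\|_2>n/\rho)\le2^{m/2}e^{-\pi N/2}.$$
Since $n/\rho\le n^{2q+1}$, Lemma 5 and (6) bound the probability by
$$e^\pi\big(N^{(1-q)m}+e^{-8y_*n}+2^{m/2}e^{-\pi N/2}\big).$$
By (3) and $\Lambda\ge N$, the number $y_*$ is bounded below by a positive constant depending on $\sigma$. As $m\le\ln^2n$, the claim follows for large $n$. ∎

**Theorem 1** *Under (H1)–(H3), the following holds with probability at least $1-3/N$. For every $\beta>0$ and every $t\ge\|u^\dagger\|_\infty$, every local minimizer $u$ of (1) satisfies*
$$Z(u)\le3+\frac{q+12}{q-4}\;d\big(N^{-q-10}\Lambda^{-1/2}\big).$$

*Proof* Set $s_*=N^{-q-10}\Lambda^{-1/2}$ and $d=d(s_*)$. We have $d\ge1$ because $A^T\mathbf 1=\mathbf 1$. Let
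$$M=1+\lceil(q+12)d/(q-4)\rceil .$$
It suffices to exclude $Z(u)\ge M+2$, so we may assume $M\le N$. Then $s_M(A)\le s_*$. If $\Lambda<N^{2q}$, then (2) also gives $M\le\ln^2n$ for large $n$.

Consider the deterministic set
$$\mathcal Y=\{Au:\ u\ge0,\ \Lambda/N\le\|u\|_1\le2\Lambda,\ \|Au-y^\dagger\|_2\le N^2\sqrt\Lambda\}.$$
By (H1), the conditions on $u$ alone imply that all entries of $Au$ lie in $[\Lambda/N^3,2\Lambda]$. Lemma 2, with $\varepsilon=\rho N^{-7}$ and $s=s_*$, provides a net of $\mathcal Y$ with at most $N^{(q+10)d}$ points.

For each net point $y'$ and each set $S$ of $M$ independent columns, fix a space $W$ as in Lemma 6. Then
$$\|\Pi_W(f-y')\|_2>\rho\quad\text{for all such }(y',S), \tag{7}$$
except on an event of probability at most
$$N^{(q+10)d+M+(3-q)(M-1)}\le N^{1-2d}\le1/N .$$
By the Chernoff and Markov inequalities, each of the conditions
$$\Lambda/2\le\|f\|_1\le2\Lambda,\qquad\sum_i(f_i-y_i^\dagger)^2/y_i^\dagger\le N^2 \tag{8}$$
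also fails with probability at most $1/N$. None of these events involves $\beta$ or $t$.

Assume (7) and (8), and suppose that some local minimizer has $Z(u)\ge M+2$. Since $t\ge\Lambda/N$, Lemma 3(a) gives $\Lambda/N\le\|u\|_1\le2\Lambda$. Hence $\omega\le4N^6$, and Lemma 4 gives $\lambda\le N^7s_*^2/4$.

We next check that $y=Au$ lies in $\mathcal Y$. The direction $u^\dagger-u$ is feasible and has norm at most $3\Lambda$. Convexity of $\ell$ and Lemma 3(b) imply
$$\ell(y)-\ell(y^\dagger)\le24\lambda\sqrt N\Lambda\le1 .$$
The Kullback–Leibler divergence $\ell(x)-\ell(f)$ lies between $\|\sqrt x-\sqrt f\|_2^2$ and $\sum_i(f_i-x_i)^2/x_i$ for every $x>0$. With (8), this gives $\|\sqrt y-\sqrt{y^\dagger}\|_2\le3N$. Thus $\|y-y^\dagger\|_2\le8N\sqrt\Lambda$, and $y\in\mathcal Y$.

Take $S$ from Lemma 4 and a net point $y'$ within $\varepsilon$ of $y$. The residual $r'=\mathbf 1-f/y'$ satisfies
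$$\|r-r'\|_2\le2N^6\varepsilon/\Lambda=2\rho/(N\Lambda).$$
For $\varphi=w/y'\in W$, we have $\|w\|_2\le2\Lambda\|\varphi\|_2$. Using (4) and $\Lambda s_*=\rho N^{-10}$, we obtain
$$|\langle f-y',\varphi\rangle|=|\langle r',w\rangle|\le(4N^{-3/2}+4N^{-1})\rho\|\varphi\|_2\le\rho\|\varphi\|_2 .$$
This contradicts (7). ∎

**Remark** The noise is essential. Suppose that $A$ is invertible, $u^\dagger$ has $N$ distinct values in the box, and $f=Au^\dagger$ exactly. Since $R$ is bounded, global minimizers converge to $u^\dagger$ as $\beta\to\infty$, and they eventually have $N$ gray levels. Also, the proof uses a second-order condition. It does not cover saddle points, which the convergence theorem for the algorithm in [5] does not exclude.

## 5 Image Deblurring

Throughout this section, $A=A_\sigma$ and (H2) holds. Limits are taken as $n\to\infty$ with $\sigma$ fixed, and $L=\ln\Lambda$.

### 5.1 Gray Levels and Smooth Images

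**Theorem 2** *For $n\ge n_0(\sigma)$, with probability at least $1-3/N$, all local minimizers of (1), for all $\beta>0$ and $t\ge\|u^\dagger\|_\infty$, satisfy*
$$Z(u)\le10\,\sigma^{-2}\ln\Lambda .$$
*If $\ln\Lambda/\ln N\to\infty$, then with probability tending to one they all satisfy*
$$Z(u)\le(1+o(1))\frac{\ln\Lambda}{4\pi\sigma^2}.$$

*Proof* For fixed $q$, Theorem 1 and (2) give
$$Z(u)\le(1+o(1))\,\frac{q+12}{q-4}\cdot\frac{L+(2q+20)\ln N}{4\pi\sigma^2}.$$
For the first claim, take $q=20$ and use $\ln N\le L$ and $122/(4\pi)<10$. For the second, take $q$ arbitrarily large. ∎

When $L=o(N)$, the quantity $L/(4\pi\sigma^2)$ is asymptotically the number of frequencies with $a(\xi)\ge\Lambda^{-1/2}$. These are the frequencies that the blur transmits above the photon noise. In the second regime, the model therefore creates asymptotically at most one free zone for each of them.

**Corollary 1** *Let $u_j^\dagger$ be proportional to $\Psi(j/n)$, where $\Psi\ge0$ is a fixed nonconstant periodic $C^1$ function, and let $\ln\Lambda=o(n)$. For large $n$, with probability at least $1-3/N$, all local minimizers, for all $\beta>0$ and $t\ge\|u^\dagger\|_\infty$, satisfy*
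$$\|u-u^\dagger\|_2\ge\frac{c}{\ln\Lambda}\|u^\dagger\|_2,\qquad c=c(\sigma,\Psi)>0 .$$
*In particular, their PSNR is at most $20\log_{10}\ln\Lambda+O(1)$.*

*Proof* On some square of side $\theta>0$, one partial derivative of $\Psi$ has modulus at least $\gamma>0$. On each grid segment crossing the square in that direction, at most $2\delta n/\gamma+1$ samples of $\Psi$ lie within $\delta$ of a given number. By Theorem 2, $u$ has $k=O(L)=o(n)$ gray levels. Rescale $u$ and $u^\dagger$ so that $u_j^\dagger=\Psi(j/n)$, and take $\delta=\gamma\theta/(8k)$. At most $\theta n/4+k$ pixels of each segment have error below $\delta$. Hence a fixed fraction of all pixels have error at least $\delta$. ∎

This limitation is not forced by the data. Let $\Pi_B$ be the projection onto the frequencies $|\xi|\le B$. If $\Psi$ is a trigonometric polynomial with frequencies in this disc, then the linear estimate $A^{-1}\Pi_Bf$ is unbiased. Its mean squared relative error is $O(1/\Lambda)$, since $\operatorname{Var}\hat f(\xi)=\Lambda/N^2$.

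### 5.2 Sharpness

We construct local minimizers near a nonconstant template $x^\circ\in\{1,2\}^N$. Let $M$ be its number of zones, $J$ the set of edges across which it jumps, and $b=|J|$. For an image $p$, let $V(p)$ be the sum of $|Dp|$ over the edges outside $J$. Write $p=\bar p+p'$, where on each zone $\bar p$ equals a median value attained by $p$ there. Since zones are connected, $\|p'\|_\infty\le V(p)$.

We call the template *$(\kappa,\Gamma)$-stable*, where $\kappa\ge1$, if every $p$ satisfies
$$\sum_J|Dp'|\le\kappa V(p),\qquad\|\bar p\|_\infty\le\Gamma\|Ap\|_N+\kappa V(p)/b. \tag{9}$$

**Lemma 7** (local recovery) *Suppose that the template is $(\kappa,\Gamma)$-stable and $\Lambda\ge\kappa^2\Gamma^2M^4bL^6$. Then there exist $\beta>0$ and $u^\dagger\in[0,3\Lambda/N]^N$ with $\|u^\dagger\|_1=\Lambda$ for which the following holds with probability $1-o(1)$. For every $t\ge3\Lambda/N$, problem (1) has a local minimizer with at least $M$ gray levels, all in $(0,t)$.*

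*Proof* Set
$$\eta=\frac1{\kappa M\sqrt b\,L},\qquad\delta=\frac1{100\kappa},\qquad\beta=\frac{\sqrt b\,\eta^2}{L^3}.$$
For large $n$, we have $\eta\le\delta$. Let $x^\dagger=x^\circ+j\eta/M$ on the $j$-th zone. Put $u^\dagger=\mu x^\dagger$, where $\mu=\Lambda/\|x^\dagger\|_1\in[\Lambda/(3N),\Lambda/N]$. We minimize (1) over the images $u=\mu(x^\dagger+p)$ with $\|p\|_\infty\le\delta$. All of them lie strictly inside the box.

We start with the fidelity, using a standard likelihood-ratio argument [18]. For fixed $y=Au$,
$$\mathbb Ee^{(\ell(y^\dagger)-\ell(y))/2}=e^{-\|\sqrt y-\sqrt{y^\dagger}\|_2^2/2}.$$
Hence $\ell(y)-\ell(y^\dagger)-\|\sqrt y-\sqrt{y^\dagger}\|_2^2\ge-L^3/2$, except with probability at most $e^{-L^3/4}$. On the event $\|f\|_1\le2\Lambda$, the left side is $O(\Lambda)$-Lipschitz on the convex set of these $y$. By Lemma 2 with $s=\Lambda^{-4}$ and (2), that set has a $\Lambda^{-2}$-net of size $e^{O(L^2)}$. With probability $1-o(1)$, we therefore have, for all $p$ in the cube,
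$$\ell(y)-\ell(y^\dagger)\ge\|\sqrt y-\sqrt{y^\dagger}\|_2^2-L^3\ge\Lambda\|Ap\|_N^2/36-L^3. \tag{10}$$

For the regularizer, put $v=x^\dagger-x^\circ+p$, $V=V(p)$, and $E=\sum_J(Dv)^2$. Then $\|Dv\|_\infty\le1/25$, so $\|Dv\|_2^2\le E+V/25$. The number $K=\frac12(b+\|D(x^\circ+v)\|_2^2)$ satisfies
$$K\ge\sqrt b\,\|D(x^\circ+v)\|_2,\qquad b/2\le K\le1.05\,b+V/50 .$$
Expanding both norms gives $\|D(x^\circ+v)\|_1=K+V-\frac12\|Dv\|_2^2$. Moreover, $R(u^\dagger)\le\sqrt b$ by the Cauchy–Schwarz inequality. Therefore
$$\sqrt b\,\big(R(u)-R(u^\dagger)\big)\ge\frac{b\,(V-\frac12\|Dv\|_2^2)}K\ge\tfrac12\min\{V,b\}-E. \tag{11}$$

Let $p$ be a minimizer over the cube. Comparing it with $p=0$, and using (10), (11), and the hypothesis on $\Lambda$, we get
$$\tfrac12\min\{V,b\}+\tfrac1{36}M^2L\,b\Gamma^2\|Ap\|_N^2\le E+b\eta^2. \tag{12}$$
Since $E\le b/625$, this forces $V<b$.

By (9), either $\|\bar p\|_\infty\le2\Gamma\|Ap\|_N$ or $\|\bar p\|_\infty\le2\kappa V/b$. Together with $\|\bar p\|_\infty\le\delta$, this gives $b\|\bar p\|_\infty^2\le4b\Gamma^2\|Ap\|_N^2+V/50$. Also, $\sum_J(Dp')^2\le4\delta\kappa V=V/25$. Splitting $v$ into $x^\dagger-x^\circ$, $\bar p$, and $p'$, we obtain
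$$E\le3b\eta^2+48\,b\Gamma^2\|Ap\|_N^2+0.36\,V .$$
Substitution into (12) yields $V\le30b\eta^2$ and $\Gamma\|Ap\|_N=o(\eta/M)$. Consequently,
$$\|\bar p\|_\infty=o(\eta/M),\qquad\|p'\|_\infty\le30b\eta^2=o(\delta).$$
Thus $p$ is interior to the cube, and $u$ is a local minimizer of (1). On the $j$-th zone, $u/\mu$ attains the value $x^\circ+j\eta/M+\bar p$. These $M$ values are distinct. ∎

**Theorem 3** *Let $N\le\Lambda\le e^n$. There are images $u^\dagger\in[0,3\Lambda/N]^N$ with $\|u^\dagger\|_1=\Lambda$ and parameters $\beta$ for which the following holds with probability tending to one. For every $t\ge3\Lambda/N$, some local minimizer of (1) has at least $10^{-6}\sigma^{-2}\ln\Lambda$ gray levels in $(0,t)$. If $\ln\Lambda/\ln N\to\infty$, then $u^\dagger$ and $\beta$ can be chosen so that this number is at least $(1-o(1))\ln\Lambda/(4\pi\sigma^2)$.*

*Proof* We verify the hypothesis of Lemma 7 for two templates. In both cases, we use $\|\Pi_Bp\|_N\le2e^{\alpha B^2}\|Ap\|_N$, which follows from (2).

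*A checkerboard.* Let $m$ be the largest even integer such that $B=48m$ satisfies $\alpha B^2\le L/10$. Then $m=O(\sqrt n)$, and $m^2\ge10^{-6}\sigma^{-2}L$ for large $n$. Take an $m\times m$ checkerboard of rectangles with side lengths $h$ or $h+1$, where $h=\lfloor n/m\rfloor$. It has $M=m^2$ and $b=2mn$.

Join each pair of pixels in a rectangle by a horizontal path followed by a vertical one, and average over the pairs. Since a median minimizes the $L_1$ deviation, this gives $\|p'\|_1\le2hV(p)$. At either end of a row or column of a rectangle, $|p'|$ is at most its average on that segment plus the variation along the segment. Summing, we obtain
$$\sum_J|Dp'|\le4\|p'\|_1/h+2V(p)\le10V(p).$$

Let $\psi_j\le1$ be the grid distance from $j$ to the complement of its rectangle, divided by $h$. At least a quarter of each rectangle has $\psi\ge1/4$, so $\langle\bar p,\bar p\psi\rangle\ge\|\bar p\|_2^2/16$. Across an edge $ij$, the product $\bar p\psi$ changes by at most $(|\bar p_i|+|\bar p_j|)/h$. Hence
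$$\|(I-\Pi_B)(\bar p\psi)\|_2\le\frac n{4B}\|D(\bar p\psi)\|_2\le\frac{3n}{4Bh}\|\bar p\|_2\le\frac{\|\bar p\|_2}{32}.$$
It follows that $\|\Pi_B\bar p\|_2\ge\|\bar p\|_2/32$. We also have $\|\bar p\|_\infty\le2m\|\bar p\|_N$ and $\|\Pi_Bp'\|_N\le(2B+1)\|p'\|_1/N$. Combining these estimates gives
$$\|\bar p\|_\infty\le64m\big(2e^{\alpha B^2}\|Ap\|_N+4(2B+1)V(p)/b\big).$$
Thus (9) holds with $\kappa=O(m^2)$ and $\Gamma=128m\Lambda^{1/10}$. Since $n\le\sqrt\Lambda$, we have $\kappa^2\Gamma^2M^4bL^6\le\Lambda^{7/10}L^{O(1)}\le\Lambda$. This proves the first claim.

*Isolated pixels.* For the second claim, we may assume $\Lambda\ge N^{20}$. Define $B$ by $e^{2\alpha B^2}=\Lambda/N^{19}$. Then $B=O(\sqrt n)$ and
$$M:=\#\{\xi:|\xi|\le B\}=(1+o(1))\frac{L-19\ln N}{4\pi\sigma^2}.$$
Let the $M-1$ rows of $U$ be an orthonormal basis of the real images with frequencies $0<|\xi|\le B$. Let $G$ be the set of pixels with both coordinates in $\{0,2,\dots,2\lfloor n/2\rfloor-2\}$. Its translates by $\{0,1,2\}^2$ cover the grid, so every image $w$ satisfies
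$$\|w\|_2\le9\|w|_G\|_2+36\|Dw\|_2 .$$
On the row space of $U$, we have $\|Dw\|_2\le(2\pi B/n)\|w\|_2=o(\|w\|_2)$. Hence $s_{M-1}(U_G)\ge1/10$. Lemma 1 provides $S\subset G$ with $|S|=M-1$ and $s_{M-1}(U_S)\ge1/(10N)$.

Let $x^\circ$ equal $2$ on $S$ and $1$ elsewhere. The pixels of $S$ are isolated and their complement is connected, so there are $M$ zones. Clearly $\sum_J|Dp'|\le2bV(p)\le4NV(p)$. Write $\bar p=c\mathbf 1+v$ with $v$ supported on $S$. Since $U\mathbf 1=0$, we have $\|v\|_2\le10N\|\Pi_B\bar p\|_2$. Taking the mean gives $|c|\le\|\Pi_B\bar p\|_2+\|v\|_2$. Therefore
$$\|\bar p\|_\infty\le21N^{3/2}\|\Pi_B\bar p\|_N\le21N^{3/2}\big(2e^{\alpha B^2}\|Ap\|_N+V(p)\big).$$
Thus (9) holds for large $n$ with $\kappa=N^3$ and $\Gamma=N^2e^{\alpha B^2}$. Finally, $M\le N$, $b\le2N$, and $L\le n$ give $\kappa^2\Gamma^2M^4bL^6\le2N^{18}e^{2\alpha B^2}\le\Lambda$. ∎

## 6 Conclusion

We bounded the number of gray levels in local minimizers of the $L_1/L_2$ Poissonian model, uniformly in the regularization parameter. For a periodic Gaussian blur of fixed relative width and $N\le\Lambda\le e^{\sqrt N}$, the worst-case number has order $\sigma^{-2}\ln\Lambda$. It is asymptotic to $\ln\Lambda/(4\pi\sigma^2)$ when also $\ln\Lambda/\ln N\to\infty$. In this setting, a restoration with few gray levels is therefore no evidence that the scene has few.

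The Gaussian results are asymptotic, and they give no useful numerical bound for the narrow $9\times9$ kernel used in [5]. We have not determined the sharp constant at polynomial photon counts, nor whether global minimizers attain the bounds.
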